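# On Fractile Regression under a Generating Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one covariate, the fractile transformation has three properties at once. It is invariant under a group, that group is large enough to make it distribution-free, and it can be estimated without smoothness assumptions. We determine when this can happen in $\mathbb R^d$. Call a group of Borel bijections preserving null sets *generating* if it has a dense orbit, in total variation, among the distributions with a density. We prove that every such group has a real index $\varphi$ such that all invariant statistics are almost everywhere functions of the ordinary ranks of the $\varphi(X_i)$.

Our main result is a dichotomy for bounded invariant standardizations that are continuous in total variation. Either the standardization is a function of the univariate fractile of $\varphi(X)$, and is uniformly consistently estimable, or estimation breaks down near every covariate distribution. In the second case, for a known noise-free response, one linear functional of the fractile regression function has no uniformly consistent estimator on any total variation ball. Nor can it be estimated at a polynomial rate uniformly over the densities with likelihood ratio in $[1-\eta,1+\eta]$, for any $\eta>0$. If the group contains the translations, every invertible standardization of two or more covariates falls in the second case. No smoothness of the transformations is assumed.

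KEY WORDS: Distribution-free, invariance, minimax lower bound, multivariate rank, Ramsey's theorem, Rosenblatt transformation, single index.

## 1 Introduction

Two regression functions are hard to compare when their covariates are recorded on different scales. For a single covariate, Mahalanobis (1960) proposed regressing on the fractile $F(X)$. This quantity is invariant under increasing changes of scale. These are numerous enough to force it to have the same law in every population. Moreover, ranks estimate it at rate $n^{-1/2}$, however rough the density may be.

In *On Fractile Regression* (hereafter SC; see also Sen and Chaudhuri, 2012), Sen and Chaudhuri sought a transformation that does the same for several covariates. They considered two candidates.

**Example 1:** The transformation $R_P$ of Rosenblatt (1952) has components $R_{P,j}(x)=P(X_j\le x_j\mid X_1=x_1,\dots,X_{j-1}=x_{j-1})$. It is invariant under increasing triangular maps and is distribution-free. However, it involves conditional distributions, and SC estimate it by smoothing.

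**Example 2:** The geometric distribution function $S_P(x)=E_P\{(x-X)/|x-X|\}$ [see Chaudhuri (1996)] is estimated by a sample mean. However, it is not distribution-free.

One may hope that a better transformation has been overlooked, perhaps one attached to an unfamiliar group. We consider all groups large enough to force distribution-freeness. We show that under any of them, a uniformly estimable invariant standardization (bounded, and continuous in total variation) is a function of Mahalanobis's fractile of a single real index. The lack of a natural ordering of $\mathbb R^d$ is often cited as the obstacle to multivariate ranks. Our result shows that invariance of this strength, together with estimability, *requires* an ordering.

Earlier uniqueness theorems for the Rosenblatt transformation take the coordinates and their orderings as given [Bogachev, Kolesnikov and Medvedev (2005), Covington and Miller (2026)]. Here the ordering is part of the conclusion. Ranks based on optimal transport obtain distribution-freeness by another route [Chernozhukov et al. (2017), Hallin et al. (2021)], and Section 6 shows that they cannot obtain it from invariance. The difficulty of conditioning on a continuous variable without smoothness is familiar from Shah and Peters (2020). Our lower bound does not presuppose any conditioning.

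Several ideas in the proofs are borrowed. Frasnay (1965) and Cameron (1976) showed that a structure whose finite subsets of equal size all look alike comes from a linear order. Ackerman et al. (2017) related this to uniqueness of invariant measures. Theorem 2.2 is a statistical counterpart of their results, proved directly. Lemma 7.1 uses Le Cam's mixture method. Lemma 7.4 plays the role of the Hunt–Stein theorem [see Lehmann and Romano (2005)], but needs no amenability.

Section 2 defines generating groups and describes their invariant statistics. Section 3 sets up the estimation problem, and Section 4 states the main theorem. Sections 5 and 6 discuss examples. All proofs are in Section 7, the Appendix.

## 2 Invariant standardization of covariates

Let $\lambda$ be the standard normal law on $\mathbb R^d$, and let $\mathcal P$ be the class of all distributions having a density. We identify $P\in\mathcal P$ with its $\lambda$-density $p$, and write $\|\cdot\|$ for the norm of $L^1(\lambda)$. Throughout, $G$ is a group of Borel bijections of $\mathbb R^d$ that preserve null sets, and $gP$ is the law of $g(X)$ when $X\sim P$.

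A *standardization* $T$ assigns to each $P\in\mathcal P$ a Borel map $T_P:\mathbb R^d\to[0,1]^q$, in such a way that

$$P\mapsto p\,T_P\quad\text{is continuous from }L^1(\lambda)\text{ to }L^1(\lambda). \tag{1}$$

This says that $T_Q$ is close to $T_P$ on average when $Q$ is close to $P$ in total variation. A transformation with another range can first be mapped into the cube. We do not require invertibility.

We call $T$ *distribution-free* if the law $\nu$ of $T_P(X)$, $X\sim P$, does not depend on $P$. We call it *$G$-invariant* if

$$T_{gP}(g(x))=T_P(x)\quad\text{for }P\text{-almost every }x,\qquad g\in G,\ P\in\mathcal P .$$

Then the fractile regression function $m_P(t)=E\{Y\mid T_P(X)=t\}$ is unchanged when $X$ is replaced by $g(X)$. Finally, $G$ is *generating* if $\{gP:g\in G\}$ is dense in $\mathcal P$ for some $P$.

**Theorem 2.1** *Every $G$-invariant standardization is distribution-free if and only if $G$ is generating.*

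Theorem 2.2 of SC derives distribution-freeness from invariance under coordinatewise increasing maps. For $d\ge2$ a larger group is needed. Those maps preserve the copula, and the vector of marginal fractiles is invariant under them without being distribution-free. The triangular group is large enough (Section 5).

### 2.1 Invariant statistics

Let $\mathcal I_n$ consist of the measurable sets $A\subset(\mathbb R^d)^n$ that are preserved, up to null sets, by $(x_1,\dots,x_n)\mapsto(gx_1,\dots,gx_n)$ for every $g\in G$. An invariant statistic is an $\mathcal I_n$-measurable function. If $G$ is generating, these $\sigma$-fields have the following properties.

(I1) $\mathcal I_n$ is closed under permutations of the $n$ observations.

(I2) If $A\in\mathcal I_n$, then $A\times\mathbb R^d\in\mathcal I_{n+1}$.

(I3) For $A\in\mathcal I_n$, the probability $P^n(A)$ does not depend on $P\in\mathcal P$.

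The last holds because $P^n(A)$ is continuous in $P$ and constant on a dense orbit.

**Theorem 2.2** *Let $\mathcal I_1,\mathcal I_2,\dots$ be any $\sigma$-fields of measurable sets satisfying (I1)–(I3). There is a Borel map $\varphi:\mathbb R^d\to[0,1]$, uniformly distributed under $\lambda$, such that for every $n$, every $\mathcal I_n$-measurable statistic is almost everywhere a function of the ranks of $\varphi(x_1),\dots,\varphi(x_n)$.*

Thus a generating group leaves no invariant statistics other than univariate rank statistics. We call $\varphi$ an *index* of $G$, and put

$$F_P(x)=P\{\varphi(X)\le\varphi(x)\}.$$

For every $P\in\mathcal P$, the variable $F_P(X)$ is uniform on $(0,1)$ when $X\sim P$.

Theorem 2.2 does not settle the corresponding question for standardizations. For example, $R_{P,2}$ is invariant under the triangular group but is not a function of $x_1$. The distinction turns on estimability.

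## 3 Estimation of fractile regression

Let $G$ be generating and $T$ be $G$-invariant. The index depends only on $G$, so we can examine $T$ one component at a time. Until further notice, $T$ is real valued.

The minimax risk for estimating the standardized covariates is

$$r_n=\inf_h\ \sup_{P\in\mathcal P}E_P\,|h(X_1,\dots,X_n)-T_P(X_1)| .$$

Uniformity over all of $\mathcal P$ is a strong demand, and the regression function may be easier to estimate than $T$. We therefore also consider a much more modest problem. Fix $P_0\in\mathcal P$, put $f=T_{P_0}$, and take the known, noise-free response $Y=f(X)$. For a covariate distribution $Q$, let

$$\theta(Q)=E_Q\{Y\,T_Q(X)\}=\int t\,m_Q(t)\,\nu(dt). \tag{2}$$

This number measures the linear trend of the fractile regression function. If $T$ is the $j$th component of a vector standardization, the integrand is $t_j\,m_Q(t)$. In either case an estimator of $m_Q$ in $L^1(\nu)$ gives an estimator of $\theta(Q)$ with no larger error. For $\mathcal Q\subset\mathcal P$, put

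$$s_n(\mathcal Q)=\inf_{\hat\theta}\ \sup_{Q\in\mathcal Q}E_Q\,|\hat\theta(X_1,\dots,X_n)-\theta(Q)| .$$

For $0<\eta<1$ we use two kinds of neighborhood:

$$B_\eta(P)=\{Q:\|Q-P\|\le\eta\},\qquad N_\eta(P)=\{Q:(1-\eta)p\le q\le(1+\eta)p\}.$$

## 4 Asymptotic limits of estimation

**Theorem 4.1** *Let $G$ be a generating group with index $\varphi$, let $T$ be a real valued $G$-invariant standardization, and let $P_0\in\mathcal P$. The following are equivalent.*

*(a) There is a Borel function $\psi$ such that $T_P(x)=\psi(F_P(x))$ for every $P\in\mathcal P$ and $P$-almost every $x$.*

*(b) $r_n\to0$.*

*(c) $s_n(B_\eta(P_0))\to0$ for some $\eta>0$.*

*Each of the following conditions also implies (a).*

*(d) $s_n(N_\eta(P_0))=O\{(\log n)^{-2-\delta}\}$ for some $\eta,\delta>0$.*

*(e) For every bounded continuous $b$, the map $Q\mapsto E_Q\{b(X)T_Q(X)\}$ on $\mathcal P$ is continuous at $P_0$ for weak convergence.*

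*If (a) holds with a Lipschitz function $\psi$, then $r_n$ and $s_n(\mathcal P)$ are $O(n^{-1/2})$.*

Condition (e) is the continuity requirement of qualitative robustness [Hampel (1971)]. Condition (a) does not involve $P_0$. So when (a) fails, (c), (d) and (e) fail at every distribution.

The next theorem identifies the index.

**Theorem 4.2** *Let $G$ be generating. Let $T$ be a nonconstant $G$-invariant standardization with values in $[0,1]^q$, each component of which satisfies one of (a)–(e). Then every $g\in G$ preserves, or reverses, the order of $\varphi(x)$ and $\varphi(y)$ for almost all $(x,y)$. If $G$ contains the translations, there are a fixed $a\ne0$ and a fixed $\psi$ such that*

$$T_P(x)=\psi\big(P\{a^\top X\le a^\top x\}\big)\quad P\text{-almost everywhere, for all }P\in\mathcal P. \tag{3}$$

*If $G$ also contains the positive diagonal matrices, then $a$ is a coordinate direction.*

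**Corollary 4.3** *Let $d\ge2$, and let $G$ be generating and contain the translations. Let $T$ be a $G$-invariant standardization such that, for some $P$, the map $T_P$ is one-to-one on a set of $P$-probability one. Then some component of $T$ violates (b), and violates (c), (d) and (e) at every $P_0$.*

## 5 The examples revisited

**Example 1:** Let $G$ be the group of smooth increasing triangular diffeomorphisms. If $P$ and $Q$ are finite normal mixtures, then $R_Q^{-1}\circ R_P$ belongs to $G$ and carries $P$ to $Q$. Such mixtures are dense, so $G$ is generating. Condition (1) holds because the conditional laws under $P$ and $Q$ differ in total variation by at most $\|P-Q\|$ on average.

The order of the first coordinates is invariant, so the index orders points by $x_1$ or by $-x_1$. Hence $R_{P,1}$ satisfies (a), and no other component does. If $P_0$ is uniform on the cube, the response in (2) is simply $Y=X_j$. Corollary 4.3 shows that this defect persists for every invertible standardization invariant under a generating group that contains the translations.

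**Example 2:** The geometric distribution function satisfies (b) and (e) and is not of the form (3) when $d\ge 2$. The same is true of the vector of marginal fractiles. Their invariance groups are not generating. The two candidates in SC therefore illustrate a choice that cannot be avoided.

## 6 Further examples

The optimal transport map from $P$ to the uniform law on the cube is distribution-free, translation invariant and almost everywhere one-to-one. It satisfies (1) and (e). Indeed, weak limits of couplings with cyclically monotone support have the same property, and such couplings are unique [McCann (1995)]. By Corollary 4.3, when $d\ge2$ it is not invariant under any generating group.

The translations cannot be omitted from Corollary 4.3. Let $\varphi$ be a Borel isomorphism of $\mathbb R^d$ onto $(0,1)$ that is uniform under $\lambda$. Let $G$ consist of the maps $\varphi^{-1}\circ\kappa\circ\varphi$, where $\kappa$ is an increasing bijection of $(0,1)$ preserving null sets. Then $G$ is generating. After a one-to-one map into the cube, $\varphi^{-1}\circ F_P$ is an invariant standardization that is almost everywhere invertible and satisfies (b). It uses all $d$ covariates by arranging $\mathbb R^d$ along a line.

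Our lower bounds concern uniform estimation. They do not exclude consistency at each fixed $P$, or polynomial rates under bounds on the derivatives of the density. We do not know whether the logarithmic rate in (d) can be weakened to $s_n(N_\eta(P_0))\to0$.

## 7 Appendix

**Proof of Theorem 2.1** The group acts on $\mathcal P$ by isometries. So if one orbit is dense, all orbits are dense.

Let $G$ be generating and $T$ invariant, and put $\tau_P=pT_P$. Invariance gives $\|\tau_{gP}-\tau_{gQ}\|=\|\tau_P-\tau_Q\|$. Any two nearby distributions can be moved by one element of $G$ into a small neighborhood of a fixed distribution. Hence (1) implies that $P\mapsto\tau_P$ is *uniformly* continuous. For each component of $T$, put

$$D(Q,P)=\int|T_Q-T_P|\,dQ .$$

Then $D\le1$, $D(gQ,gP)=D(Q,P)$ whenever $Q\ll P$, and

$$D(Q,P)\le\|\tau_Q-\tau_P\|+\|Q-P\|. \tag{4}$$

It follows that the law of $T_P(X)$ is weakly continuous in $P$. It is constant on a dense orbit, and so it is constant.

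Conversely, if the orbit of $P_0$ is not dense, then $T_P(x)=\tfrac12\inf_g\|P-gP_0\|$ is an invariant standardization that is not distribution-free. □

**Proof of Theorem 2.2** *Step 1: $\mathcal I_n$ has finitely many atoms, and permutations act transitively on them.*

Let $A\in\mathcal I_n$ be symmetric, and let $c$ be the common value of $P^n(A)$. Substitute $P=\sum_{j\le n}w_jP_j$ in $\int(1_A-c)\,dP^n=0$. The coefficient of $w_1\cdots w_n$ gives

$$\int(1_A-c)\,dP_1\cdots dP_n=0\qquad\text{for all }P_1,\dots,P_n\in\mathcal P .$$

So $1_A=c$ almost everywhere, and $A$ is trivial.

By (I1), the permuted copies of any non-null set in $\mathcal I_n$ therefore cover almost everything. Such a set has $\lambda^n$-measure at least $1/n!$, and the claim follows.

Choose Borel versions of the atoms, and call the atom containing a tuple its *type*. By (I1) and (I2), outside a null set, the type of a tuple determines the types of all its subtuples.

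*Step 2: a coherent sequence of types.*

Let $\xi_1,\xi_2,\dots$ be independent with law $\lambda$. Fix a realization for which all tuples with distinct indices avoid the countably many null sets in Step 1. We also require that the empirical measures converge weakly to $\lambda$, and that the strong law for $U$-statistics holds for the countably many bounded kernels used in Step 3, for every possible choice of atoms.

Ramsey's theorem states that, if the $k$-subsets of an infinite set are colored with finitely many colors, some infinite subset has all its $k$-subsets of one color. Apply it successively for $k=1,2,\dots$, coloring $i_1<\dots<i_k$ by the type of $(\xi_{i_1},\dots,\xi_{i_k})$. We obtain nested infinite sets of indices and types $A_1,A_2,\dots$. On the $n$th set, increasing $k$-tuples have type $A_k$ for all $k\le n$.

Types determine the types of subtuples. Hence, outside the null sets above, every increasing $k$-subtuple of a tuple of type $A_n$ has type $A_k$.

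*Step 3: a randomized index.*

By Step 1, for each $N$ there is a permutation $\sigma$ with $(\xi_{\sigma(1)},\dots,\xi_{\sigma(N)})\in A_N$. Let $\pi_N$ be the empirical measure of the pairs $(\xi_{\sigma(i)},i/N)$. A subsequence converges weakly to a law $\pi$ whose marginals are $\lambda$ and the uniform law.

Fix $k$, and let $e$ be the indicator of the complement of $A_k$. Choose continuous functions $e_j$, with values in $[0,1]$, converging to $e$ in $L^1(\lambda^k)$. By Step 2, $e$ vanishes on the increasing subtuples of the reordered sample. Therefore

$$\int e_j(y)\,1\{u_1<\dots<u_k\}\,d\pi_N^k\le N^{-k}\sum_{i_1,\dots,i_k\ \text{distinct}}|e_j-e|(\xi_{i_1},\dots,\xi_{i_k}).$$

The right side tends to $\int|e_j-e|\,d\lambda^k$. Along the subsequence, the left side tends to the same integral under $\pi^k$, since ties among the $u_i$ have probability zero. Letting $j\to\infty$ gives

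$$\int e(y)\,1\{u_1<\dots<u_k\}\,d\pi^k=0 .$$

Let $(Z_i,U_i)$ be independent with law $\pi$. We have shown that sorting $Z_1,\dots,Z_k$ by the $U_i$ almost surely yields a tuple of type $A_k$. So the type of $(Z_1,\dots,Z_k)$ is almost surely a function $\chi_k$ of the ordering of $U_1,\dots,U_k$.

*Step 4: removing the randomization.*

If every $\chi_k$ is constant, all the $\sigma$-fields are trivial and any $\varphi$ that is uniform under $\lambda$ will do. Otherwise fix $k$ with $\chi_k$ nonconstant.

Let $U_i'$ be a conditionally independent copy of $U_i$ given $Z_i$. Replacing $U_i$ by $U_i'$ almost surely leaves $\chi_k$ unchanged, because both values equal the type of $(Z_1,\dots,Z_k)$.

Suppose that $\Pr(U_i<U_i')>0$. Take any ordering in which $i$ immediately precedes $j$. The other $U$'s are uniform and independent of $(U_i,U_i')$. So, with positive probability, this ordering occurs and $U_j$ is the only one of them between $U_i$ and $U_i'$. On that event the replacement exchanges $i$ and $j$ and changes nothing else. Thus $\chi_k$ is unchanged by every adjacent transposition, and so is constant. This is a contradiction.

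Hence $U_i=U_i'$ almost surely, which means that $U_i=\varphi(Z_i)$ for a Borel map $\varphi$. Every $\mathcal I_n$-measurable statistic is almost everywhere a function of the type, and so of the ranks of the $\varphi(x_i)$. □

We prove Theorem 4.1 through four lemmas, under its hypotheses. A *random distribution* will mean a random element of $\mathcal P$ taking finitely many values. A *$k$-block perturbation* of $P$ is a random distribution $Q=k^{-1}\sum_{j\le k}Q_j$, where the $Q_j$ are independent random distributions and $EQ=P$.

By Theorem 2.1, $c=\int T_Q^2\,dQ$ does not depend on $Q$, and $c=\theta(P_0)$. So, for any random distribution $Q$ with mean $P$,

$$E\int(T_Q-f)^2\,dQ=c-2E\theta(Q)+\int f^2\,dP. \tag{5}$$

**Lemma 7.1** *Let $P\in\mathcal P$, and let $Q$ be a $k$-block perturbation of $P$. Suppose either that $Q$ takes values in $B_\eta(P)$ and $\mathcal Q=B_\eta(P_0)$, or that $Q$ takes values in $N_{\eta/2}(P)$ and $\mathcal Q=N_\eta(P_0)$. Then, for every $n$,*

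$$E\,D(Q,P)\le\{4s_n(\mathcal Q)+2n^2/k\}^{1/2}.$$

**Proof** A sample from $Q$ can be drawn by first choosing $n$ block labels uniformly. Given that the labels are distinct, its law, averaged over $Q$, agrees with that obtained from the blocks $EQ_j$. Hence the integrals of any $[0,1]$-valued function under $E(Q^n)$ and under $P^n$ differ by at most $n^2/k$.

Replacing $(P,Q)$ by $(gP,gQ)$ does not change $D$. Choose $g$ so that $gP\to P_0$, and let $o(1)$ refer to this limit, with $n$ fixed.

Every value of $gQ$ is within $o(1)$ of $\mathcal Q$. This is clear for balls. In the other case, write a value of $Q$ as $wP$, with $|w-1|\le\eta/2$ everywhere. The normalized version of $(w\circ g^{-1})P_0$ eventually belongs to $N_\eta(P_0)$, and is within $o(1)$ of $g(wP)$.

Let $\hat\theta$ take values in $[0,1]$ and have risk at most $s$ on $\mathcal Q$. Since $\theta$ is uniformly continuous, the risk of $\hat\theta$ at every value of $gQ$ is at most $s+o(1)$. Comparing the means of $\hat\theta$ under $E\{(gQ)^n\}$ and under $P_0^n$ gives

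$$\theta(P_0)-E\theta(gQ)\le2s+n^2/k+o(1).$$

Also $\int f^2\,d(gP)=c+o(1)$. By (5),

$$E\int(T_{gQ}-f)^2\,d(gQ)\le4s+2n^2/k+o(1).$$

Finally, $E\int|f-T_{gP}|\,d(gQ)=D(gP,P_0)=o(1)$ by (4). Apply the triangle and Cauchy–Schwarz inequalities, and let $s\downarrow s_n(\mathcal Q)$. □

The central intermediate property is the following.

(R) For every $\epsilon>0$ there is an $m$ with this property. If $P$ is in the orbit of $P_0$, and $Q_1,\dots,Q_m$ are i.i.d. random distributions with mean $P$, then $E\,D(m^{-1}\sum_jQ_j,\,P)\le\epsilon$.

**Lemma 7.2** *Each of (c), (d) and (e) implies (R).*

**Proof** Let $P=P^{(0)},P^{(1)},\dots,P^{(L)}$ be a martingale of random distributions. Then $P^{(L)}\ll P^{(t)}$ almost surely, and conditioning on the first $t$ steps gives

$$E\,D(P^{(L)},P)\le\sum_{t=1}^LE\int|T_{P^{(t)}}-T_{P^{(t-1)}}|\,dP^{(L)}=\sum_{t=1}^LE\,D(P^{(t)},P^{(t-1)}). \tag{6}$$

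Lemma 7.1 holds at every $P$, so it can be applied conditionally to each step.

*Assume (c).* Put $L=\lceil2/\eta\rceil$, and let $m$ be a multiple of $L$. Write $P$ as the average of $m$ copies of itself. In each of $L$ steps, replace $m/L$ new copies by the corresponding $Q_j$. Each step is an $m$-block perturbation of size at most $2/L\le\eta$. By (6),

$$E\,D\Big(m^{-1}\sum_jQ_j,\,P\Big)\le L\{4s_n(B_\eta(P_0))+2n^2/m\}^{1/2}.$$

Choose $n$ large, and then $m$ large.

*Assume (e).* By invariance it suffices to take $P=P_0$. Put $Q=m^{-1}\sum_jQ_j$. By (5),

$$\{E\,D(Q,P_0)\}^2\le2\{\theta(P_0)-E\theta(Q)\}.$$

Choose a continuous $b$ with values in $[0,1]$ and $\int|f-b|\,dP_0\le\epsilon$. Since $EQ=P_0$, replacing the response $f$ by $b$ changes each of $\theta(P_0)$ and $E\theta(Q)$ by at most $\epsilon$. For every bounded $u$, the variance of $\int u\,dQ$ is at most $\sup u^2/m$. So $Q$ lies in any given weak neighborhood of $P_0$ with probability tending to one, uniformly in the law of $Q_1$. Now (e) gives (R).

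*Assume (d).* Here each step may change the density only by a factor close to one. Put $m=2^{l_0}$ and $\beta=\eta/2$.

Divide $[0,1]$ into $m$ equal *top intervals*. On each, define a step function $u\mapsto P_u\in\mathcal P$ so that $P_u$ has the law of $Q_1$ when $u$ is uniform on that interval. A probability density $w$ on $[0,1]$ then represents the distribution $\int P_u\,w(u)\,du$. We start from $w=1$, which represents $P$.

Fix a large integer $K$, and call the dyadic intervals of length $2^{-K}$ *leaves*. We process the levels $l=K-1,K-2,\dots,l_0$ in that order, making $J_l=\lceil l^{\delta/4}\rceil$ moves at level $l$.

A move at level $l$ acts independently on each dyadic interval $I$ of length $2^{-l}$. Let $\alpha$ be the fraction of the $w$-mass of $I$ lying in its left half. Draw $\zeta=\pm\beta$ with equal probabilities. Multiply $w$ by $1+\zeta(1-\alpha)$ on the left half and by $1-\zeta\alpha$ on the right half.

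The move preserves the conditional mean of $w$ and the mass of $I$. That mass equals $2^{-l}$, because earlier moves also preserved it. So the move is a $2^l$-block perturbation, with values in $N_\beta$ of the current distribution. Lemma 7.1 with $n=\lfloor2^{l/3}\rfloor$, together with (d), bounds its contribution to (6) by $Cl^{-1-\delta/2}$. The total contribution of all moves is therefore at most

$$C'\sum_{l\ge l_0}l^{-1-\delta/4}. \tag{7}$$

The constants do not depend on $P$, on $K$, or on the law of $Q_1$.

We next show that the moves concentrate $w$. At the start of a level, $\alpha=1/2$. Put $v=\alpha(1-\alpha)$. A move multiplies $v$ by $A\pm B$, where $A=1-\beta^2v$ and $B^2=\beta^2(1-4v)$. Now

$$\Big(\frac{\sqrt{A+B}+\sqrt{A-B}}2\Big)^2=\frac{A+\sqrt{A^2-B^2}}2\le A-\frac{B^2}4=1-\frac{\beta^2}4 .$$

So each move multiplies the conditional mean of $\sqrt v$ by at most $(1-\beta^2/4)^{1/2}$. Since $v\le\sqrt v/2$, at the end of level $l$ we have $Ev\le\frac14e^{-\beta^2J_l/8}$.

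As a last martingale step, choose one leaf in each top interval, independently and with probability proportional to its $w$-mass. Spread the whole mass of the top interval uniformly over that leaf.

The expected $L^1$ size of this step is twice the probability that two independent draws from $w$, within one top interval, fall in different leaves. The final fractions $\alpha$ of different dyadic intervals are independent. So the two draws first separate at level $l$ with probability at most $2Ev$. The expected size of the step is therefore at most

$$\sum_{l\ge l_0}e^{-\beta^2J_l/8}. \tag{8}$$

Both (7) and (8) tend to zero as $l_0\to\infty$. By (4) and uniform continuity, so does the contribution of the last step to (6), uniformly in $P$, $K$ and the law of $Q_1$.

The chosen leaves are independent and uniformly distributed in their top intervals. As $K\to\infty$, the probability that one of them contains a jump of $u\mapsto P_u$ tends to zero. Outside that event, the final distribution can be coupled to equal $m^{-1}\sum_jQ_j$. Since $D\le1$, (R) follows. □

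**Lemma 7.3** *(R) implies (b).*

**Proof** Take $\epsilon$ and $m$ as in (R). Let $\mathcal A_1,\mathcal A_2,\dots$ be increasing finite partitions of $\mathbb R^d$, with cells of positive measure, that generate the Borel sets. At stage $k$, write $P^x$ for $P$ conditioned on the cell of $\mathcal A_k$ containing $x$. Define

$$\Lambda=\frac1m\sum_{j\le m}\lambda^{x_j},\qquad h_k(x_1,\dots,x_m)=\int T_\Lambda\,d\lambda^{x_1}.$$

This statistic does not depend on $P$.

Let $P$ be in the orbit of $P_0$. Let $X_1,\dots,X_m$ be a sample from $P$, and put $Q=m^{-1}\sum_jP^{X_j}$. By martingale convergence,

$$E_P\|P^{X_1}-\lambda^{X_1}\|\le\|p-E_\lambda(p\mid\mathcal A_k)\|\to0 .$$

Since $P^{X_1}\le mQ$,

$$\Big|h_k-\int T_Q\,dP^{X_1}\Big|\le\|P^{X_1}-\lambda^{X_1}\|+mD(Q,\Lambda).$$

The right side tends to zero in mean, by (4) and uniform continuity. By symmetry and (R),

$$E\int|T_Q-T_P|\,dP^{X_1}=E\,D(Q,P)\le\epsilon .$$

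Finally, $\int T_P\,dP^{X_1}\to T_P(X_1)$ in $L^1(P)$. Together these give

$$\limsup_kE_P|h_k-T_P(X_1)|\le\epsilon .$$

Let $h$ be the weak* limit in $L^\infty(\lambda^m)$ of a subsequence of $(h_k)$. The risk at $P$ is weak* lower semicontinuous, so $h$ has risk at most $\epsilon$ on the whole orbit. By (1), the risk of $h$ is continuous in $P$, so this bound holds on $\mathcal P$. Thus $r_m\le\epsilon$, and $r_n$ is nonincreasing. □

**Lemma 7.4** *(b) implies (a).*

**Proof** Let $h$ be a $[0,1]$-valued function of $m$ observations with risk at most $\epsilon$ on $\mathcal P$. For $g\in G$, the estimator $h(gx_1,\dots,gx_m)$ obeys the same bound. Hence $e_g(x)=|h(gx)-h(x)|$ satisfies

$$\int e_g\,dP^m\le2\epsilon\qquad\text{for all }P\in\mathcal P .$$

Take $N\ge\max(m,m^2/\epsilon)$. Let $\bar e_g(x_1,\dots,x_N)$ be the average of $e_g$ over ordered $m$-tuples with distinct indices. Apply the last inequality to $P=N^{-1}\sum_jP_j$. Among $m$ labels drawn uniformly from $N$, a repetition has probability at most $\epsilon$. So

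$$\int\bar e_g\,dP_1\cdots dP_N\le3\epsilon\qquad\text{for all }P_1,\dots,P_N\in\mathcal P .$$

Take $P_j=\lambda^{x_j}$ and refine the partitions of Lemma 7.3. Martingale convergence gives $\bar e_g\le3\epsilon$ almost everywhere.

Let $H_i(x_1,\dots,x_N)$ be the average of $h$ over those ordered $m$-tuples whose first index is $i$. By convexity, $E_P|H_i-T_P(X_i)|\le\epsilon$. Write $H=(H_1,\dots,H_N)$, and give $\mathbb R^N$ the norm $|z|_*=N^{-1}\sum_i|z_i|$. For every $g\in G$ we then have

$$|H(gx)-H(x)|_*\le3\epsilon\quad\text{almost everywhere}. \tag{9}$$

Let $A$ be an atom of $\mathcal I_N$, and let $B,B'\subset A$ have positive measure. The essential union of the sets $g^{-1}B'$, $g\in G$, is invariant, so it equals $A$. Hence $B\cap g^{-1}B'$ has positive measure for some $g$. By (9), the essential range of $H$ on $A$ has diameter at most $3\epsilon$.

Put $H^*=E_{\lambda^N}(H\mid\mathcal I_N)$. Then $|H-H^*|_*\le3\epsilon$ almost everywhere. Consequently

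$$\frac1N\sum_iE_P|H_i^*-T_P(X_i)|\le4\epsilon\qquad\text{for all }P\in\mathcal P .$$

By Theorem 2.2, $H^*$ is a function of the ranks of the $\varphi(X_i)$. These are also the ranks of the independent uniform variables $F_P(X_i)$. So $E_P(H_i^*\mid X_i)=\psi_i(F_P(X_i))$, where $\psi_i$ does not depend on $P$. With $\psi^\epsilon=N^{-1}\sum_i\psi_i$, Jensen's inequality gives

$$\sup_{P\in\mathcal P}E_P\,|\psi^\epsilon(F_P(X))-T_P(X)|\le4\epsilon .$$

Since $F_P(X)$ is uniform, the functions $\psi^\epsilon$ are Cauchy in $L^1(0,1)$ as $\epsilon\to0$. Their limit satisfies (a). □

**Proof of Theorem 4.1** Lemmas 7.2–7.4 show that each of (b)–(e) implies (a).

Conversely, assume (a). Choose a $[0,1]$-valued function $\psi_0$, with Lipschitz constant $L$, within $\epsilon$ of $\psi$ in $L^1(0,1)$. Let $F_n$ be the empirical version of $F_P$, so that $E_P|F_n(X_1)-F_P(X_1)|\le2n^{-1/2}$. The estimators

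$$\psi_0(F_n(X_1))\qquad\text{and}\qquad n^{-1}\sum_if(X_i)\,\psi_0(F_n(X_i))$$

of $T_P(X_1)$ and $\theta(P)$ have risk at most $\epsilon+(2L+1)n^{-1/2}$, for every $P$. This proves (b) and (c). If $\psi$ is Lipschitz we can take $\epsilon=0$, which proves the last assertion. □

**Proof of Theorem 4.2** Every component satisfies (a). Choose one whose function $\psi$ is not almost everywhere constant. Fix $g\in G$ and put $\varphi'=\varphi\circ g$. By invariance, (a) also holds with $\varphi'$ in place of $\varphi$, with the same $\psi$.

Suppose that the middle point of a triple under $\varphi$ differs from its middle point under $\varphi'$, on a set of positive measure. Separating the values by rational numbers, we find sets $B_1,B_2,B_3$ of positive measure with two properties. First, $\varphi(B_1)<\varphi(B_2)<\varphi(B_3)$. Second, $\varphi'(B_2)$ lies entirely below, or entirely above, $\varphi'(B_1\cup B_3)$.

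Take $P=\sum_jw_j\lambda(\cdot\mid B_j)$, with positive weights. Computing $\int_{B_2}T_P\,dP$ from the two representations gives

$$\int_{w_1}^{w_1+w_2}\psi=\int_0^{w_2}\psi\qquad\text{or}\qquad\int_{w_1}^{w_1+w_2}\psi=\int_{1-w_2}^1\psi ,$$

with the same alternative for all weights. The right sides do not depend on $w_1$. Differentiating in $w_1$ shows that $\psi$ is almost everywhere constant, which is a contradiction.

So almost every triple has the same middle point under both maps. The sign of $\{\varphi(x)-\varphi(y)\}\{\varphi'(x)-\varphi'(y)\}$ is then the same for all three pairs in almost every triple. It is therefore almost everywhere constant. This proves the first assertion.

Now let $G$ contain the translations. Each translation is the square of another, so it preserves the order. By Fubini's theorem, $1\{\varphi(y)<\varphi(x)\}=k(x-y)$ almost everywhere, for some bounded measurable $k$. Since $\varphi$ is uniform under $\lambda$,

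$$\varphi(x)=\int k(x-y)\,d\lambda(y)\quad\text{almost everywhere}.$$

We may thus take $\varphi$ to be smooth. By continuity,

$$\varphi(y)<\varphi(x)\ \Longrightarrow\ \varphi(y+t)\le\varphi(x+t)\qquad\text{for all }x,y,t .$$

Choose $x_0$ with $a=\nabla\varphi(x_0)\ne0$. If $a^\top v>0$, then $\varphi(x_0)<\varphi(x_0+v/j)$ for large $j$. Hence $\varphi(x)\le\varphi(x+v/j)$ for all $x$, and iterating gives $\varphi(x)\le\varphi(x+v)$. By continuity this also holds when $a^\top v=0$.

So $\varphi$ is a nondecreasing function of $a^\top x$. That function is strictly increasing because the law of $\varphi$ has no atoms. This proves (3).

Finally, a diagonal matrix $\Delta$ preserves or reverses the order of $a^\top x$ only if $\Delta a$ is parallel to $a$. If this holds for every positive diagonal $\Delta$, then $a$ is a coordinate direction. □

**Proof of Corollary 4.3** If every component satisfied (a), then by Theorem 4.2, $T_P$ would be $P$-almost everywhere a function of some $a^\top x$. For $d\ge2$, Fubini's theorem shows that such a function is not one-to-one on any set of positive measure. So some component violates (a), and Theorem 4.1 applies. □
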